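# The Master Equation for Mean Field Games with Controlled Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-field games in which each player controls a bounded drift, a bounded jump intensity and the destination of the jumps. The states are driven by independent standard Brownian motions and by an additive common Lévy noise. Choosing a destination is a nonconvex problem, and the optimal feedback is in general discontinuous. We assume bounded Lipschitz couplings, a strongly convex cost of drift and intensity, and a semiconcave jump cost satisfying the twist condition of optimal transport. We prove that the master equation has a unique Lipschitz solution, in a pointwise sense, on every horizon under Lasry–Lions monotonicity and on short horizons without it. An example with smooth monotone data shows that this solution can fail to be differentiable in the measure, however short the horizon. Finally, consider monotone games with intensity bounded below, mutually equivalent landing laws, and suitable likelihood-ratio and moment bounds. For these, all closed-loop Nash equilibria of the $N$-player game converge at the rate of independent sampling.

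## 1 Introduction

The subject of this paper is the master equation

$$
\begin{aligned}
0={}&\partial_tV+\tfrac12\Delta_xV+H(x,\partial_xV,MV-V)+f(x,\mu)+\mathcal AV\\
&+\int_{\mathbb R^d}\Big[\tfrac12\Delta_z\tfrac{\delta V}{\delta\mu}(z)+\hat b(z)\cdot\partial_\mu V(z)+\hat\lambda(z)\int_E\Big(\tfrac{\delta V}{\delta\mu}\big(\Gamma(\hat y(z),\theta)\big)-\tfrac{\delta V}{\delta\mu}(z)\Big)\nu(d\theta)\Big]\mu(dz)
\end{aligned}\tag{1}
$$

for $V=V(t,x,\mu)$, with $V(T,\cdot,\cdot)=g$ and

$$MV(t,x,\mu)=\min_{y}\Big\{\int_EV(t,\Gamma(y,\theta),\mu)\,\nu(d\theta)+\ell(x,y)\Big\}.$$

A player who jumps from $x$ aims at a destination $y$, pays $\ell(x,y)$ and lands at $\Gamma(y,\theta)$. The functions $\hat b,\hat\lambda,\hat y$ are the optimal drift, intensity and destination determined by $V(t,\cdot,\mu)$. The operator $\mathcal A$ is the generator of the common noise, acting on joint translations of $x$ and $\mu$.

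Mean-field games were introduced in [16, 20]. Classical solutions of their master equations were constructed in [7, 11], and less regular solutions in [5, 6, 22]. For uncontrolled Lévy noise, Jakobsen and Rutkowski [18] obtained global classical solutions under monotonicity. Liu and Zhang [21], whose paper is our starting point, obtained short-time classical solutions when the jump amplitude is a given smooth function of the state, the law and the value. They use McKean–Vlasov FBSDEs with jumps, for which a global theory under a coercive monotonicity condition was later given in [13]. In the games of [18, 21] the players control only the drift.

Less is known when the jumps are controlled. Guo, Pham and Wei [15] and Bensoussan et al. [3] treat mean-field control problems, and [3] also discusses the master equation of the game. Benazzoli, Campi and Di Persio prove existence of relaxed equilibria [1] and construct approximate Nash equilibria [2]; uniqueness is left open in [1]. Equilibrium systems for impulse control, controlled time changes and Poisson revision of actions are studied in [4, 12, 10]. We know of no well-posedness theorem for (1).

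The obstacle is the minimization over $y$. Lasry–Lions monotonicity gives no convexity in $x$, so $\hat y$ can be discontinuous even for smooth $V$. It also depends on $V$ at points the player never visits. The equilibrium is therefore not described by an FBSDE with Lipschitz coefficients.

We prove three results, under the structural conditions of Assumption 1.

* **Well-posedness** (Theorems 1 and 2). If the couplings are monotone, or if $T$ is small, there is a unique equilibrium adapted to the common noise. Its decoupling field is Lipschitz in $(x,\mu)$ and is the unique pointwise solution of (1), in the sense of Definition 1.
* **Loss of differentiability** (Theorem 3). For some smooth monotone data, $V(t,\cdot,\cdot)$ fails to be differentiable in $\mu$ for every $t<T$. So the classical theory does not extend to controlled jumps, even on short horizons.
* **Convergence** (Theorem 4). For monotone couplings, and under the nonsingularity and moment conditions of Assumption 3, the values and empirical measures of all closed-loop Nash equilibria converge at the rate of independent sampling.

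Our diffusion coefficient is constant and our dynamics do not depend on the law, so these results do not contain those of [21].

The main tool is Lemma 2. Along any controlled path, the expected distance to the optimal feedback is bounded by the square root of the expected loss of optimality. This replaces the strong convexity on which the usual stability estimate rests. The reason is that the twist condition ties the discontinuities of $\hat y$ to the second differences of the semiconcave function $MV$, and Brownian motion averages these out. Static estimates of this kind are known in optimal transport; see [8], [9, Theorem 4.4] and [24, Theorem 1]. We also use the Lasry–Lions identity [20], the continuation method [23, 7], and Lacker's idea of averaging over the changes of measure caused by unilateral deviations [19].

Section 2 describes the game. Section 3 solves the associated forward-backward system, and Section 4 the master equation. Section 5 contains the example, and Section 6 treats the $N$-player game.

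## 2 Preliminary

### 2.1 Notations

For $\varphi:\mathbb R^d\to\mathbb R$ put $\|\varphi\|=\|\varphi\|_\infty+\operatorname{Lip}(\varphi)$. For a finite signed measure put $\|m\|_*=\sup_{\|\varphi\|\le1}\langle\varphi,m\rangle$. The set $\mathcal P$ of probability measures on $\mathbb R^d$ carries the complete metric $\mathbf d(\mu,\mu')=\|\mu-\mu'\|_*\le W_1(\mu,\mu')$.

The common noise is an arbitrary $\mathbb R^d$-valued Lévy process $Z$, possibly zero, realized on its canonical space. A problem started at time $t$ uses only the increments of $Z$ after $t$. We write $\mathbb E^Z$ for expectation given the whole path of $Z$. The operator $\mathbb E_s$ integrates out the increments after $s$, and is thus defined for every path.

A *flow* is a $\mathcal P$-valued process $(\mu_s)$. A *field* is a process of functions $(u_s)$ with $\|u_s\|$ uniformly bounded. Both are required to be Borel nonanticipative functionals of $Z$. A $C^1$ *field* is a field with $u_s\in C^1$ for $s<T$.

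Set $P_{s,r}\varphi(x)=(e^{(r-s)\Delta/2}\varphi)(x+Z_r-Z_s)$. With $[\cdot]_{1/2}$ the Hölder seminorm,

$$\|P_{s,r}\varphi\|\le\|\varphi\|,\qquad \|P_{s,r}\varphi\|\le \frac{C\|\varphi\|_\infty}{(r-s)^{1/2}},\qquad[\nabla P_{s,r}\varphi]_{1/2}\le \frac{C\|\varphi\|_\infty}{(r-s)^{3/4}}.\tag{2}$$

Constants $C$ depend only on the constants in the assumptions, on an upper bound for $T$, and on the bounds of the fields involved.

### 2.2 Mean-field games with controlled jumps

Fix a compact convex set $B\subset\mathbb R^d$, an interval $\Lambda=[\lambda_0,\lambda_1]\subset[0,\infty)$ and a closed set $\mathcal Y\subset\mathbb R^d$. Fix also a Polish probability space $(E,\nu)$ and a Borel map $\Gamma:\mathcal Y\times E\to\mathbb R^d$. An action is a triple $\alpha=(b,\lambda,y)\in B\times\Lambda\times\mathcal Y$.

Let $W$ be a standard Brownian motion and $\mathcal N$ a Poisson random measure on $[0,T]\times E\times(0,\lambda_1]$ with intensity $ds\,\nu(d\theta)\,dv$. The noises $W,\mathcal N,Z$ are independent, and their future increments are jointly independent of the underlying filtration. A *controlled process* is a solution, with $\alpha$ predictable, of

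$$dX_s=b_s\,ds+dW_s+dZ_s+\int\big(\Gamma(y_s,\theta)-X_{s-}\big)\mathbf 1_{\{v\le\lambda_s\}}\,\mathcal N(ds,d\theta,dv).\tag{3}$$

For a Borel feedback, (3) has a unique weak solution, obtained by interlacing the finitely many jumps and applying Girsanov's theorem [17, Chapter III]. The construction can be carried out for each frozen path of $Z$, and the solution is then Markov. Feedbacks are evaluated at $X_{s-}$ and at the path of $Z$ before $s$. We suppress these left limits in $ds$-integrals.

Put $c(x,\alpha)=L(x,b,\lambda)+\lambda\ell(x,y)$. To treat running and terminal costs together, write $f_s=f$ for $s<T$, $f_T=g$, and $\varpi(ds)=ds+\delta_T(ds)$. Given a flow $(\mu_s)$, a player minimizes

$$\mathbb E\Big[\int_t^Tc(X_s,\alpha_s)\,ds+\int_{[t,T]}f_s(X_s,\mu_s)\,\varpi(ds)\Big].$$

The flow is an *equilibrium from* $(t,\mu)$ if $\mu_s$ is the law given $Z$ of $X_s$ for some optimal controlled process with $X_t\sim\mu$.

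Define

$$Q\varphi(y)=\int_E\varphi(\Gamma(y,\theta))\,\nu(d\theta),\qquad\mathcal L^\alpha\varphi(x)=b\cdot\nabla\varphi(x)+\lambda\big(Q\varphi(y)-\varphi(x)\big).$$

Freeze $Z$, let $G$ and $k$ be bounded Borel functions, and put $U_s=P_{s,t'}G+\int_s^{t'}P_{s,r}k_r\,dr$. Every controlled process on $[t,t']$ satisfies

$$\mathbb E^ZU_t(X_t)=\mathbb E^Z\Big[G(X_{t'})+\int_t^{t'}(k_s-\mathcal L^{\alpha_s}U_s)(X_s)\,ds\Big].\tag{4}$$

For $k=0$ and smooth $G$, this is Itô's formula for $X-Z$. It extends to Borel $G$ by (2) and the monotone class theorem, and to general $k$ by Fubini's theorem.

## 3 The well-posedness of the forward-backward system

### 3.1 Assumptions

**Assumption 1.** There is a constant $C_0\ge1$ such that:

1. $L$ is continuous, $|L|\le C_0$, and $(b,\lambda)\mapsto L(x,b,\lambda)-(|b|^2+\lambda^2)/C_0$ is convex.
2. $\ell:\mathbb R^d\times\mathcal Y\to[0,\infty)$ is continuous and $C^2$ in $x$, with $D_x^2\ell\le C_0I$ and $\inf_y\ell(x,y)\le C_0$. It satisfies the twist condition
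$$|y-y'|\le C_0|\nabla_x\ell(x,y)-\nabla_x\ell(x,y')|.$$
3. $\int_E|\Gamma(y,\theta)-\Gamma(y',\theta)|\,\nu(d\theta)\le C_0|y-y'|$.
4. For $F=f,g$, we have $\|F(\cdot,\mu)\|\le C_0$ and $\|F(\cdot,\mu)-F(\cdot,\mu')\|\le C_0\,\mathbf d(\mu,\mu')$.

**Assumption 2.** For $F=f,g$ and all $\mu,\mu'$, we have $\langle F(\cdot,\mu)-F(\cdot,\mu'),\mu-\mu'\rangle\ge0$.

The model case is $\ell=\frac12|x-y|^2$, with $\mathcal Y=\mathbb R^d$ or $\mathcal Y=\mathbb Z^d$. Exact jumps, $\Gamma(y,\theta)=y$, are allowed. Assumption 1 is in force from now on.

**Remark 1.** The twist condition cannot be dropped. Take $\ell=L=f=0$, $B=\{0\}$, $\Lambda=\{1\}$, $\mathcal Y=\mathbb R$, $\Gamma=y$ and $g(x,\mu)=\langle\tanh,\mu\rangle$. All the other assumptions hold, but every feedback produces an equilibrium, and these equilibria have different values.

For $\varphi\in C^1_b$ define

$$M\varphi(x)=\min_y\{Q\varphi(y)+\ell(x,y)\},\qquad H(x,p,q)=\min_{b,\lambda}\{b\cdot p+\lambda q+L(x,b,\lambda)\},$$

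$$\mathcal H\varphi(x)=H(x,\nabla\varphi,M\varphi-\varphi)=\min_\alpha\{\mathcal L^\alpha\varphi(x)+c(x,\alpha)\}.$$

We record some elementary facts. Since $\ell\ge0$ and $D^2_x\ell\le C_0I$, we have $|\nabla_x\ell|^2\le2C_0\ell$. By the twist condition, the sets $\{y:\ell(x,y)\le a\}$ are therefore compact, have diameter bounded in terms of $a$, and lie in a ball of radius $C_a(1+|x|)$. Hence the minimum defining $M\varphi$ is attained, and minimizers satisfy $\ell\le2\|\varphi\|_\infty+C_0$.

Write $w=M\varphi$ and $\gamma'(x,y)=Q\varphi(y)+\ell(x,y)-w(x)\ge0$. Using $y$ as a competitor at $x+z$ gives

$$w(x+z)\le w(x)+\gamma'(x,y)+\nabla_x\ell(x,y)\cdot z+\tfrac12C_0|z|^2.\tag{5}$$

Taking for $y$ a minimizer shows that $w$ is Lipschitz, with a constant depending on $\|\varphi\|_\infty$. It also shows that $\nabla_x\ell(x,y)=\nabla w(x)$ wherever $w$ is differentiable. So the minimizer is unique for almost every $x$.

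Let $\hat\alpha_\varphi(x)=(\hat b,\hat\lambda,\hat y)$ consist of the unique minimizer in $H$ and the lexicographically first minimizer in $M\varphi$. Compactness gives the following continuity property.

**(C)** Suppose $\|\varphi_n\|$ is bounded, $\varphi_n\to\varphi$ in $C^1_{\rm loc}$ and $x_n\to x$. Then $\mathcal H\varphi_n(x_n)\to\mathcal H\varphi(x)$. If the minimizer in $M\varphi(x)$ is unique, then also $\hat\alpha_{\varphi_n}(x_n)\to\hat\alpha_\varphi(x)$.

We measure the loss of optimality and the distance between actions by

$$\gamma_\varphi(x,\alpha)=\mathcal L^\alpha\varphi(x)+c(x,\alpha)-\mathcal H\varphi(x)\ge0,$$

$$\rho(\alpha,\alpha')=|b-b'|+|\lambda-\lambda'|+(\lambda\wedge\lambda')|y-y'|.$$

Directly from the definitions,

$$|\mathcal L^\alpha\varphi|\le C\|\varphi\|,\qquad|\mathcal L^\alpha\varphi-\mathcal L^{\alpha'}\varphi|\le C\|\varphi\|\rho(\alpha,\alpha'),\qquad|\mathcal H\varphi-\mathcal H\varphi'|\le C\|\varphi-\varphi'\|.\tag{6}$$

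### 3.2 Estimates for the optimal feedback

**Lemma 1.** *Let $\varphi\in C_b^1$ with $\|\varphi\|\le K$, and let $w=M\varphi$. For $\varepsilon>0$ put*

$$D^\varphi_\varepsilon(x)=\sum_{j=1}^d\Big(C_0+\frac{2w(x)-w(x+\varepsilon e_j)-w(x-\varepsilon e_j)}{\varepsilon^2}\Big).$$

*Then $D_\varepsilon^\varphi\ge0$, and $e^{\tau\Delta/2}D^\varphi_\varepsilon\le C(1+\tau^{-1/2})$ for $\tau>0$. For all $x$ and $\alpha$,*

$$\rho(\alpha,\hat\alpha_\varphi(x))\le C\Big(\frac{\gamma_\varphi(x,\alpha)}\varepsilon+\varepsilon\big(1+D^\varphi_\varepsilon(x)\big)\Big).\tag{7}$$

*The constant $C$ does not depend on $\varepsilon$.*

*Proof.* Let $D^j$ be the $j$-th summand. Apply (5) to $(y,z)$ and to $(\hat y,-z)$ with $z=\pm\varepsilon e_j$, and add the two inequalities. This gives

$$|\partial_{x_j}\ell(x,y)-\partial_{x_j}\ell(x,\hat y)|\le\gamma'(x,y)/\varepsilon+\varepsilon D^j(x).$$

The choice $y=\hat y$ shows that $D^j\ge0$. The twist condition then yields $|y-\hat y|\le C(\gamma'/\varepsilon+\varepsilon D^\varphi_\varepsilon)$.

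By the strong convexity of $L$,

$$\gamma_\varphi(x,\alpha)\ge\lambda\gamma'(x,y)+\big(|b-\hat b|^2+|\lambda-\hat\lambda|^2\big)/C_0.\tag{8}$$

Together with $|a|\le a^2/\varepsilon+\varepsilon$, these bounds give (7). Finally, the second difference quotients of $e^{\tau\Delta/2}w$ are bounded by $\|D^2e^{\tau\Delta/2}w\|_\infty\le C\tau^{-1/2}\operatorname{Lip}(w)$. ∎

The function $D_\varepsilon^\varphi$ is of order $1/\varepsilon$ near the discontinuities of $\hat y$. The next lemma shows that no control can exploit this.

**Lemma 2.** *Freeze $Z$. Let $u$ be a $C^1$ field and $X$ a controlled process on $[t,t']$. Let $\tau=t'-t$, let $n$ be the number of atoms of $\mathcal N$ in $(t,t']$, and put*

$$R=\int_t^{t'}\gamma_{u_s}(X_s,\alpha_s)\,ds,\qquad S=\int_t^{t'}\rho\big(\alpha_s,\hat\alpha_{u_s}(X_s)\big)\,ds.$$

*For each $\varepsilon>0$ there is an Itô integral $I_\varepsilon$ against $W$, with $\mathbb E^ZI_\varepsilon^2\le C$, such that*

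$$S\le C\Big(R/\varepsilon+\varepsilon\big(\sqrt\tau\,(1+n)+I_\varepsilon\big)\Big).\tag{9}$$

*In particular,*

$$(\mathbb E^ZS)^2\le C\sqrt\tau\;\mathbb E^ZR.\tag{10}$$

*Proof.* Put $\tilde D_s(x)=D_\varepsilon^{u_s}(x+Z_s)$ and $\Phi(s,\cdot)=\int_s^{t'}e^{(r-s)\Delta/2}\tilde D_r\,dr$. By Lemma 1, $0\le\Phi\le C\sqrt\tau$.

For fixed $\varepsilon$, the functions $\tilde D_s$ are bounded and Lipschitz uniformly in $s$. So $\Phi$ has bounded continuous first and second space derivatives, is Lipschitz in time, and solves $\partial_s\Phi+\frac12\Delta\Phi=-\tilde D$.

Apply Itô's formula to $1-\exp(-\Phi(s,X_s-Z_s))$. This process takes values in $[0,C\sqrt\tau]$, jumps at most $n$ times, and has drift

$$e^{-\Phi}\big(-\tilde D+b\cdot\nabla\Phi-\tfrac12|\nabla\Phi|^2\big).$$

Since $b\cdot\nabla\Phi\le|b|^2+\frac14|\nabla\Phi|^2$, we obtain

$$\int_t^{t'}e^{-\Phi}\big(\tilde D+\tfrac14|\nabla\Phi|^2\big)\,ds\le C\sqrt\tau\,(1+n)+I_\varepsilon,\qquad I_\varepsilon=\int_t^{t'}e^{-\Phi}\nabla\Phi\cdot dW_s.$$

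Taking expectations gives $\mathbb E^ZI_\varepsilon^2\le C$. As $e^{-\Phi}\ge1/C$, integrating (7) gives (9). For (10), take expectations in (9) and optimize over $\varepsilon$. ∎

Let $\Psi_s(u;\mu)$ be the law given $Z$ of the state at time $s$ under the feedback $\hat\alpha_{u_s}$, started with law $\mu$ at time $t$. It is linear in $\mu$ and nonanticipative.

**Proposition 1.** *In the setting of Lemma 2, let $m_s$ be the law of $X_s$ given $Z$. For $s\in[t,t']$,*

$$\mathbf d\big(m_s,\Psi_s(u;\mu)\big)\le C\big(\mathbf d(m_t,\mu)+\mathbb E^ZS\big).\tag{11}$$

*If $u'$ is another $C^1$ field, then*

$$\mathbf d\big(\Psi_s(u;\mu),\Psi_s(u';\mu')\big)\le C\Big(\mathbf d(\mu,\mu')+\sqrt\tau\operatorname*{ess\,sup}_{t\le r\le t'}\|u_r-u'_r\|\Big).\tag{12}$$

*Proof.* Let $\|\varphi\|\le1$ and write $\hat\alpha_r=\hat\alpha_{u_r}$. By (2) and (6), the linear equation

$$U_r=P_{r,s}\varphi+\int_r^sP_{r,r'}\mathcal L^{\hat\alpha_{r'}}U_{r'}\,dr'$$

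has a solution with $\|U_r\|\le C$. Apply (4) to $X$ and to the feedback process, and subtract:

$$\langle\varphi,m_s-\Psi_s(u;\mu)\rangle=\langle U_t,m_t-\mu\rangle+\mathbb E^Z\int_t^s(\mathcal L^{\alpha_r}-\mathcal L^{\hat\alpha_r})U_r(X_r)\,dr.$$

Now (6) gives (11).

For (12), let $X$ use the feedback $\hat\alpha'_r=\hat\alpha_{u'_r}$. Then $S$ is bounded, and at each time and position

$$\gamma_u(\cdot,\hat\alpha')\le\gamma_u(\cdot,\hat\alpha')+\gamma_{u'}(\cdot,\hat\alpha)=(\mathcal L^{\hat\alpha'}-\mathcal L^{\hat\alpha})(u-u')\le C\|u-u'\|\,\rho(\hat\alpha,\hat\alpha').$$

Thus $R\le CS\operatorname{ess\,sup}_r\|u_r-u'_r\|$. By (10), $\mathbb E^ZS\le C\sqrt\tau\operatorname{ess\,sup}_r\|u_r-u'_r\|$, and (11) concludes the proof. ∎

### 3.3 The well-posedness on small and arbitrary time durations

Let $F$ be a field with $\|F_s\|\le C_0$. The backward equation with cost $F$ is

$$u_s=\mathbb E_s\Big[P_{s,T}F_T+\int_s^TP_{s,r}(\mathcal Hu_r+F_r)\,dr\Big].\tag{13}$$

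**Lemma 3.** *Equation (13) has a unique solution among $C^1$ fields. It satisfies $\|u_s\|\le C$ and $[\nabla u_s]_{1/2}\le C(T-s)^{-3/4}$. For two costs,*

$$\mathbb E\|u_s-u'_s\|\le C\sup_{s\le r\le T}\mathbb E\|F_r-F'_r\|,\tag{14}$$

*and the same holds with essential suprema in place of expectations. For every controlled process on $[t,T]$, with $R$ as in Lemma 2,*

$$\mathbb E\Big[\int_t^Tc(X_s,\alpha_s)\,ds+\int F_s(X_s)\,\varpi(ds)\Big]=\mathbb Eu_t(X_t)+\mathbb ER.\tag{15}$$

*Proof.* By (2) and (6), the right side of (13) is a contraction for the norm $\sup_{s,Z}e^{-\beta(T-s)}\|u_s\|$ when $\beta$ is large. The bounds and (14) follow from (2), (6) and Gronwall's lemma with the kernel $(r-s)^{-1/2}$.

Apply (4) with $G=F_T$ and $k=\mathcal Hu+F$, and take expectations. The variables $X_s$, $\alpha_s$ and the past of $Z$ are jointly independent of the later increments of $Z$. So $U_s$ may be replaced by $\mathbb E_sU_s=u_s$, which gives (15). ∎

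By (15), a controlled process is optimal if and only if $R=0$. By (10) and (11), its conditional law is then $\Psi(u;\mu)$. Equilibria from $(t,\mu)$ are therefore exactly the solutions of the system

$$u\ \text{ solves (13) with }F_s=f_s(\cdot,\mu_s),\qquad\mu_s=\Psi_s(u;\mu).\tag{16}$$

**Theorem 1.** *Let Assumption 1 hold. There is $T_0>0$, depending only on $d,B,\Lambda,C_0$, with the following property. If $T\le T_0$, or if Assumption 2 holds, then (16) has a unique solution for every $(t,\mu)$. The solutions from $(t,\mu)$ and $(t,\mu')$ satisfy*

$$\|u_t-u'_t\|+\sup_s\big(\mathbb E\,\mathbf d(\mu_s,\mu'_s)^2\big)^{1/2}\le C\,\mathbf d(\mu,\mu').\tag{17}$$

*Proof.* Consider the map that sends a flow to $\Psi(u;\mu)$, where $u$ solves the corresponding backward equation. By (12) and Lemma 3, it is $C\sqrt T$-Lipschitz for the metric $\sup_s\operatorname{ess\,sup}\mathbf d$, and it is Lipschitz in $\mu$. This proves the theorem for small $T$.

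Now let Assumption 2 hold. For $\kappa\in[0,1]$ and a field $F^0$ with $\|F^0_s\|\le(1-\kappa)C_0$, consider (16) with the cost

$$F_s=\kappa f_s(\cdot,\mu_s)+F_s^0.$$

Take two solutions, with data $(\mu,F^0)$ and $(\mu',F^{0\prime})$. Put $d_0=\mathbf d(\mu,\mu')$ and

$$\Delta=\sup_s\big(\mathbb E\,\mathbf d(\mu_s,\mu'_s)^2\big)^{1/2},\qquad\vartheta=\sup_s\big(\mathbb E\|F_s^0-F_s^{0\prime}\|^2\big)^{1/2}.$$

Let $R$ be the loss of the second optimal process relative to $u$, and $R'$ the loss of the first relative to $u'$. Write (15) for both fields along both processes. The action costs cancel, leaving

$$\mathbb ER+\mathbb ER'=\langle u_t-u'_t,\mu-\mu'\rangle-\mathbb E\int\langle F_s-F'_s,\mu_s-\mu'_s\rangle\,\varpi(ds).$$

Monotonicity and (14) give $\mathbb ER\le Cd_0(\Delta+\vartheta)+C\vartheta\Delta$. On the other hand, (10) and (11) give $\Delta^2\le C(d_0^2+\mathbb ER)$. Hence

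$$\Delta\le C(d_0+\vartheta),\tag{18}$$

with $C$ independent of $\kappa$. This proves uniqueness and, with (14), the estimate (17).

For $\kappa=0$ the system is decoupled, so it is solvable. Suppose it is solvable at level $\kappa$ for every allowed $F^0$, and let $\|F^0_s\|\le(1-\kappa-\delta)C_0$. Send a flow $\bar\mu$ to the solution at level $\kappa$ with input $F_s^0+\delta f_s(\cdot,\bar\mu_s)$. By (18), this map is $C\delta$-Lipschitz for the complete metric $\Delta$. For $\delta<1/C$ its fixed point solves the system at level $\kappa+\delta$. Finitely many steps reach $\kappa=1$. ∎

## 4 Related integral-master equations

Since $V$ need not be differentiable in $\mu$, we interpret the linear terms of (1) together, as a generator in Dynkin's sense.

Let $\mathcal V$ be the class of continuous functions $V:[0,T]\times\mathbb R^d\times\mathcal P\to\mathbb R$ such that $\partial_xV$ exists and is continuous for $t<T$ and, for some $K$,

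$$\|V(t,\cdot,\mu)\|\le K,\qquad\|V(t,\cdot,\mu)-V(t,\cdot,\mu')\|\le K\,\mathbf d(\mu,\mu').$$

Let $V\in\mathcal V$, $t<T$, and let $\mu$ be absolutely continuous. Start a controlled process $\bar X$ with $\bar X_t\sim\mu$, and hold its action constant at $\bar\alpha=\hat\alpha_{V(t,\cdot,\mu)}(\bar X_t)$. For $0<\delta\le T-t$, let $\mu^\delta$ be the law of $\bar X_{t+\delta}$ given $Z$, and put

$$\mathcal G_\delta V(t,x,\mu)=\frac1\delta\Big(\mathbb E\big[P_{t,t+\delta}V(t+\delta,\cdot,\mu^\delta)(x)\big]-V(t,x,\mu)\Big).$$

**Definition 1.** A function $V\in\mathcal V$ is a *pointwise solution* of (1) if $V(T,\cdot,\cdot)=g$, the quotients $\mathcal G_\delta V$ are uniformly bounded, and

$$\lim_{\delta\downarrow0}\mathcal G_\delta V(t,x,\mu)+H(x,\partial_xV,MV-V)+f(x,\mu)=0\tag{19}$$

for every $t<T$, every $x$ and every absolutely continuous $\mu$.

For smooth $V$ with bounded derivatives, the Itô–Lions formula [15] identifies the limit in (19) with the remaining terms of (1). The definition involves only the coefficients frozen at $(t,\mu)$, and makes no reference to equilibria.

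**Lemma 4.** *Let $V\in\mathcal V$. For every $(t,\mu)$ there is a unique flow with $\mu_s=\Psi_s(v;\mu)$, where $v_s=V(s,\cdot,\mu_s)$. For $s>t$, the measure $\mu_s$ is absolutely continuous. If $\mu$ is absolutely continuous, then $\delta^{-1}\mathbb E\,\mathbf d(\mu_{t+\delta},\mu^\delta)$ is at most $C$ and tends to $0$ as $\delta\downarrow0$.*

*Proof.* For each path of $Z$, (12) gives a contraction on consecutive intervals of a fixed length. The Picard iterates are nonanticipative, so their limit is a flow. Absolute continuity follows from (4), with $k=0$ and $G$ the indicator of a Lebesgue null set. The same formula gives

$$\mathbf d(\mu_s,\mu)\le C\big(\sqrt{s-t}+|Z_s-Z_t|\wedge1\big).\tag{20}$$

Let $X$ be the feedback process and $\alpha$ its action. Construct $\bar X$ from the same initial state and the same noises. With probability $1-O(\delta^2)$, the measure $\mathcal N$ has at most one atom in $(t,t+\delta]$. At such an atom, either both processes jump, or neither does, or $v$ lies between $\lambda_s$ and $\bar\lambda$. By the compensation formula and Assumption 1(3),

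$$\mathbb E\big[2\wedge|X_{t+\delta}-\bar X_{t+\delta}|\big]\le C\,\mathbb E\int_t^{t+\delta}1\wedge|\alpha_s-\bar\alpha|\,ds+C\delta^2.$$

Since $\mu$ is absolutely continuous, the optimal destination at $X_t$ is almost surely unique. By (C) and (20), $\alpha_s\to\bar\alpha$ almost surely as $s\downarrow t$. The last assertion follows. ∎

**Theorem 2.** *Let Assumption 1 hold, and suppose that $T\le T_0$ or that Assumption 2 holds. Set $V(t,x,\mu)=u_t(x)$, where $u$ is given by (16). Then $V$ is the unique pointwise solution of (1). Along every equilibrium, $u_s=V(s,\cdot,\mu_s)$ almost surely.*

*Proof. Existence.* Lemma 3 and (17) give the two bounds in the definition of $\mathcal V$. Given the path of $Z$ up to time $s$, the restriction of a solution of (16) to $[s,T]$ solves (16) from $(s,\mu_s)$. By uniqueness, $u_s=V(s,\cdot,\mu_s)$. Thus (13) gives

$$V(t,\cdot,\mu)=\mathbb E\Big[P_{t,t+\delta}V(t+\delta,\cdot,\mu_{t+\delta})+\int_t^{t+\delta}P_{t,s}\big(\mathcal Hu_s+f(\cdot,\mu_s)\big)\,ds\Big].\tag{21}$$

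Together with (20), this yields

$$|V(t+\delta,x,\mu)-V(t,x,\mu)|\le C\big(\sqrt\delta+\mathbb E[|Z_\delta|\wedge1]\big).$$

So $V$ is continuous. The Hölder bound of Lemma 3 then makes $\partial_xV$ continuous for $t<T$, and $V\in\mathcal V$.

The equilibrium flow is the flow of Lemma 4. For absolutely continuous $\mu$, we may therefore replace $\mu_{t+\delta}$ by $\mu^\delta$ in (21), with an error that is at most $C\delta$ and is $o(\delta)$. By (C), the integrand in (21) converges boundedly to $\mathcal HV(t,\cdot,\mu)+f(\cdot,\mu)$ as $s\downarrow t$. This proves that $\mathcal G_\delta V$ is bounded and that (19) holds.

*Uniqueness.* Let $V'$ be a pointwise solution and let $\mu$ be absolutely continuous. Let $(\mu_s)$ be the flow of Lemma 4 for $V'$. Put $v_s=V'(s,\cdot,\mu_s)$ and $k_s=\mathcal Hv_s+f(\cdot,\mu_s)$.

Each $\mu_r$ is absolutely continuous, and the flow after time $r$ is the flow of Lemma 4 from $(r,\mu_r)$. By that lemma and (19), the functions

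$$\delta^{-1}\big(\mathbb E_rP_{r,r+\delta}v_{r+\delta}-v_r\big)$$

are uniformly bounded and converge pointwise to $-k_r$. For fixed $s$ and $x$, the function $r\mapsto\mathbb E_sP_{s,r}v_r(x)$ is therefore Lipschitz, with right derivative $-\mathbb E_sP_{s,r}k_r(x)$. Integrating over $[s,T]$ shows that $v$ satisfies (13) with $F_s=f_s(\cdot,\mu_s)$.

So $(v_s,\mu_s)$ solves (16), and $V'(t,\cdot,\mu)=V(t,\cdot,\mu)$ by Theorem 1. Absolutely continuous measures are dense in $\mathcal P$, hence $V'=V$. ∎

## 5 The non-differentiability of the solution w.r.t. $\mu$

Let $\mu^{[m]}$, for $|m|<\frac12$, be the probability measure with density $(1+2m\cos x)/2\pi$ on $[-\pi,\pi]$.

**Theorem 3.** *There are smooth data satisfying Assumptions 1 and 2, with $d=1$ and $Z=0$, and a number $m_*\in(-\frac12,\frac12)$, with the following property. For every $T>0$ and $t<T$, the map $m\mapsto V(t,x,\mu^{[m]})$ is not differentiable at $m_*$ for a set of $x$ of positive Lebesgue measure.*

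The curve $\mu^{[m]}$ is affine in $m$, and its quantile function is $C^1$ in $m$ with values in $L^2$. So at these points $V$ has neither a linear derivative nor a Lions derivative.

*Proof. The data.* Take $B=\{0\}$, $\Lambda=\{1\}$, $L=0$, $\mathcal Y=\mathbb R$ and $\ell=\frac12(x-y)^2$.

Let $q$ be smooth, even and $\pi$-periodic, zero on $[-1,1]$ and strictly increasing on $[1,\frac\pi2]$, with $\int_0^{\pi/2}q=\frac\pi2$. Define $p$ by

$$p''=q-1,\qquad p(0)=\tfrac12,\qquad p'(0)=0.$$

Then $p$ is even and $\pi$-periodic. On $[0,\frac\pi2]$, $p'$ is convex and vanishes at both ends, so $-y\le p'(y)\le0$. It follows that $|p|<1$.

Let $\Gamma(y,\cdot)$ be the quantile function of the density $(1+p(y)\cos z)/2\pi$ on $[-\pi,\pi]$, and let $\nu$ be uniform on $[0,1]$. Then $\Gamma$ is smooth with bounded derivatives.

For $k\in\mathbb R$, let $\hat y_k(x)$ minimize $kp(y)+\frac12(x-y)^2$. Set

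$$\Theta(k)=\frac1\pi\int_{-\pi/2}^{\pi/2}p(\hat y_k(x))\,dx,\qquad m_*=\frac{\Theta(1)}3,$$

$$f(x,\mu)=3\cos x,\qquad g(x,\mu)=2\big(1+\langle\cos,\mu\rangle-m_*\big)\cos x.$$

Assumptions 1 and 2 hold. Comparing the minimization problems for two values of $k$ shows that $\Theta$ is nonincreasing.

*The function $\Theta$ has a corner at $1$.* Put $\chi_k(y)=y+kp'(y)$. For $0<k\le1$ this function is nondecreasing, and $\chi_k(\hat y_k(x))=x$. Hence

$$\Theta(k)=\Theta_0(k):=\frac1\pi\int_{-\pi/2}^{\pi/2}p\,\chi_k'\,dy,$$

and $\Theta_0$ is affine in $k$.

For $k>1$, the function $\chi_k$ is convex on $[0,\frac\pi2]$ and equals $(1-k)y$ on $[0,1]$. It has a single zero $y_k$ in $(0,\frac\pi2)$, and $y_k\downarrow1$ as $k\downarrow1$. For $x\in(0,\frac\pi2)$, reflection about $0$ and $\frac\pi2$ shows that $\hat y_k(x)\in[0,\frac\pi2]$. It is therefore the unique solution of $\chi_k(y)=x$ in $(y_k,\frac\pi2)$. So $\hat y_k$ skips the interval $(-y_k,y_k)$, and integration by parts gives

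$$\Theta(k)-\Theta_0(k)=\frac1\pi\int_{-y_k}^{y_k}p'\chi_k\,dy=\frac2{3\pi}(k-1)+o(k-1).$$

Here we used that $p'\chi_k=(k-1)y^2$ on $[-1,1]$, and that $(k-1)p'\le\chi_k\le0$ on $[1,y_k]$. Thus $\Theta'(1-)<\Theta'(1+)\le0$.

*The equilibrium from $(t,\mu^{[m]})$.* The solution $u$ of (13) is $2\pi$-periodic. Put $k_s=\frac1{2\pi}\int_{-\pi}^\pi u_s\cos x\,dx$. Then $Qu_s=k_sp+\text{const}$. So $Mu_s$ is $\pi$-periodic and the optimal destination is $\hat y_{k_s}$. Testing (13) against $\cos x$ gives

$$\dot k_s=\tfrac32(k_s-1).$$

The operator $Q$ annihilates $\sin x$ and all Fourier modes of order at least two, while $Q\cos=p/2$. By (4), $\mu_s$ therefore has density $(1+2m_s\cos x)/2\pi$ modulo $2\pi$. Since $p\circ\hat y_k$ is $\pi$-periodic almost everywhere,

$$\dot m_s=-\tfrac32m_s+\tfrac12\Theta(k_s).$$

The terminal condition says that $\kappa:=k_T-1=m_T-m_*$. With $\tau=T-t$, the two differential equations give

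$$\kappa-\frac12\int_0^\tau e^{-3r/2}\big(\Theta(1+\kappa e^{-3r/2})-\Theta(1)\big)\,dr=e^{-3\tau/2}(m-m_*).$$

Since $\Theta$ is nonincreasing, $\kappa$ has the sign of $m-m_*$, and $|\kappa|\le|m-m_*|$. The one-sided derivatives of $m\mapsto\kappa$ at $m_*$ are

$$e^{-3\tau/2}\Big(1-\tfrac12\Theta'(1\pm)\int_0^\tau e^{-3r}dr\Big)^{-1},$$

and they differ. Hence

$$\frac1{2\pi}\int_{-\pi}^\pi V(t,x,\mu^{[m]})\cos x\,dx=1+e^{-3\tau/2}\kappa$$

is not differentiable at $m_*$. As $V$ is Lipschitz in $m$, dominated convergence gives the conclusion. ∎

## 6 The convergence of Nash equilibria

Consider $N\ge2$ players who follow (3) with independent noises $(W^i,\mathcal N^i)$ and the same $Z$. They start from $\mathbf x=(x_1,\dots,x_N)$ at time $t$. Write $m_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$ and $m^N_s=\frac1N\sum_i\delta_{X_s^i}$. Player $i$ pays

$$J^i=\mathbb E\Big[\int_t^Tc(X^i_s,\alpha^i_s)\,ds+\int f_s(X_s^i,m^N_s)\,\varpi(ds)\Big].$$

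Against any environment, a player's optimal cost is bounded in absolute value by $K_0=C_0(1+(2+\lambda_1)T)$. Fix $\bar\ell\ge2K_0+C_0$, so that optimal destinations cost at most $\bar\ell$.

A *closed-loop strategy* is a predictable functional of the whole history, subject to $\ell(X^i_{s-},y^i_s)\le\bar\ell$. The history consists of $Z$, all the states, and the times and landing points of all the jumps. A profile is *$\eta$-Nash* if no player can gain more than $\eta$ by changing strategy.

**Proposition 2.** *Under Assumption 1, the $N$-player game has an exact Nash equilibrium in Markov feedback form.*

*Proof.* Let $\Pi$ be the semigroup of $(W^1+Z,\dots,W^N+Z)$. It satisfies the analogue of (2). Let $v=(v^1,\dots,v^N)$ be continuous on $[0,T)\times\mathbb R^{Nd}$, with continuous space gradient. Let $\hat\alpha^j$ be the optimal action at $x_j$ for the function $v^j(s,\cdot,\mathbf x^{-j})$. Put $f^i=f(x_i,m_{\mathbf x})$, $g^i=g(x_i,m_{\mathbf x})$, and

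$$\tilde v^i(s)=\Pi_{T-s}g^i+\int_s^T\Pi_{r-s}\Big(\mathcal H_iv^i+\sum_{j\ne i}\mathcal L_j^{\hat\alpha^j}v^i+f^i\Big)(r)\,dr,$$

where a subscript indicates the variable on which an operator acts.

For large $K$ and $\beta$, the map $v\mapsto\tilde v$ preserves the convex set $\{\|v^i(s)\|\le Ke^{\beta(T-s)}\}$. By (2), the image of this set is relatively compact for locally uniform convergence of the functions and their gradients. The map is continuous, by (C), the almost everywhere uniqueness of destinations and dominated convergence. The Schauder–Tychonoff theorem gives a fixed point.

As in (15), $v^i$ is then the optimal cost of player $i$ against the other feedbacks, and $\hat\alpha^i$ attains it. In particular $|v^i|\le K_0$, so the feedbacks respect the bound $\bar\ell$. ∎

**Assumption 3.** Let $q=2d+2$, and let $Q_y$ be the law of $\Gamma(y,\cdot)$.

1. $\lambda_0>0$.
2. The laws $Q_y$ are mutually equivalent. For each $a>0$ there is $C_a$ such that $\int|dQ_{y'}/dQ_y-1|^4\,dQ_y\le C_a|y-y'|^4$ whenever $|y-y'|\le a$.
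3. $\int_E|\Gamma(y,\theta)|^q\,\nu(d\theta)\le C_0(1+|y|^q)$ and $\mathbb E|Z_1|^q<\infty$.

The conditions on $\Gamma$ hold for $\Gamma=y+\theta$ with $\theta$ a nondegenerate Gaussian vector, and for the example of Section 5. They exclude exact jumps, for which we make no claim about convergence. Put

$$\varepsilon_N=N^{-1/2}\ \ (d=1),\qquad\varepsilon_N=N^{-1/2}\log N\ \ (d=2),\qquad\varepsilon_N=N^{-1/d}\ \ (d\ge3).$$

This is the usual rate for empirical measures of independent samples [14].

**Theorem 4.** *Let Assumptions 1–3 hold, and let $\frac1N\sum_i|x_i|^q\le C_0$. Let $(\mu_s)$ be the equilibrium from $(t,m_{\mathbf x})$. Every closed-loop $\eta$-Nash profile with $\eta\le1$ satisfies*

$$\max_i|J^i-V(t,x_i,m_{\mathbf x})|+\sup_s\big(\mathbb E\,\mathbf d(m_s^N,\mu_s)^2\big)^{1/2}\le C(\varepsilon_N+\sqrt\eta).$$

*The constant depends on the data and on $\bar\ell$, but not on $N$, $t$, $\mathbf x$ or the profile.*

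*Proof.* Let $u$ be the field of the equilibrium, and put $\hat\alpha^i_s=\hat\alpha_{u_s}(X^i_{s-})$. Let $R^i,S^i,n^i,I^i_\varepsilon$ be the quantities of Lemma 2 for player $i$ on $[t,T]$. A bar over one of these denotes its average over the players. Write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm, and put $e=\sup_s\|\mathbf d(m_s^N,\mu_s)\|_2$.

*Step 1: deviations.* Suppose player $i$ alone switches to $\hat\alpha^i$. By Girsanov's theorem, the new law of the history has density

$$\mathcal E^i=\exp\Big(\int_t^T(\hat b^i-b^i)\cdot dW^i-\int_t^T\big(\tfrac12|\hat b^i-b^i|^2+\hat\lambda^i-\lambda^i\big)ds\Big)\prod\zeta^i,\qquad\zeta^i=\frac{\hat\lambda^i}{\lambda^i}\frac{dQ_{\hat y^i}}{dQ_{y^i}}.$$

The product runs over the jumps of player $i$, with $\zeta^i$ evaluated at the landing point. The distance $|y^i-\hat y^i|$ is bounded, so Assumption 3 gives

$$\int|\zeta^i-1|^4\,dQ_{y^i}\le C\rho(\alpha^i,\hat\alpha^i)^4\le C,\qquad\mathbb E(\mathcal E^i)^4\le C.\tag{22}$$

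The same formula shows that $\mathcal E^i\mathcal E^j$ is the density when players $i\ne j$ both switch. These statements also hold for each frozen path of $Z$.

Given $Z$, a player $i$ who switches has law $\Psi_s(u;\delta_{x_i})$ at time $s$. Two players who switch are independent, since their equations decouple. For each Borel set $A$, the variables $\mathcal E^i\mathbf 1_A(X_s^i)-\Psi_s(u;\delta_{x_i})(A)$ are therefore centred and orthogonal. Put

$$\xi_s=\frac1N\sum_i\mathcal E^i\delta_{X_s^i}-\mu_s.$$

By linearity of $\Psi$,

$$\mathbb E\,\xi_s(A)^2\le\frac{\mathfrak m(A)}N,\qquad\mathfrak m(A):=\frac1N\sum_i\mathbb E\big[(\mathcal E^i)^2\mathbf 1_A(X^i_s)\big].$$

Since $|y^i_s|\le C(1+|X^i_{s-}|)$, Gronwall's lemma gives $\mathbb E|X_s^i|^q\le C(1+|x_i|^q)$. By (22) and the Cauchy–Schwarz inequality, $\int(1+|x|)^{d+1}d\mathfrak m\le C$.

We now use the dyadic argument of [14]. Let $\mathcal Q_j$ be the partition into cubes of side $2^{-j}$. The moment bound and the Cauchy–Schwarz inequality give $\sum_{A\in\mathcal Q_j}\mathfrak m(A)^{1/2}\le C2^{jd/2}$. Approximating test functions by their values at the centres of the cubes gives, for every integer $J\ge0$,

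$$\|\xi_s\|_*\le C\sum_{j=0}^J2^{-j}\sum_{A\in\mathcal Q_j}|\xi_s(A)|+C2^{-J}|\xi_s|(\mathbb R^d).$$

Choosing $2^J$ of order $N^{1/d}$, we conclude that

$$\big\|\,\|\xi_s\|_*\big\|_2\le C\varepsilon_N.\tag{23}$$

*Step 2: the average loss.* Put $\Phi_s=f_s(\cdot,m_s^N)-f_s(\cdot,\mu_s)$. Let $\hat J^i$ be the cost of player $i$ after switching. By (15),

$$J^i=u_t(x_i)+\mathbb ER^i+\mathbb E\int\Phi_s(X_s^i)\,\varpi(ds),\qquad\hat J^i=u_t(x_i)+\mathbb E\Big[\mathcal E^i\int\Phi_s(X^i_s)\,\varpi(ds)\Big].\tag{24}$$

Average the inequalities $J^i\le\hat J^i+\eta$ over $i$. Monotonicity and (23) give

$$\mathbb E\bar R\le\eta+\mathbb E\int\big(\langle\Phi_s,\xi_s\rangle-\langle\Phi_s,m^N_s-\mu_s\rangle\big)\varpi(ds)\le\eta+Ce\,\varepsilon_N.\tag{25}$$

*Step 3: the average distance to the feedback.* The $n^i$ are independent Poisson variables. The $I^i_\varepsilon$ are orthogonal, with bounded second moments. By Chebyshev's inequality there is $C_1$ such that $\mathbb P(1+\bar n+|\bar I_\varepsilon|>C_1)\le C/N$ for each $\varepsilon$. So (9) yields a constant $C_2$ with

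$$\mathbb P(\bar S>C_2\varepsilon)\le\mathbb P(\bar R>\varepsilon^2)+C/N.$$

The variable $\bar S$ is bounded. Integrating against $\varepsilon\,d\varepsilon$ over its range gives

$$\mathbb E\bar S^2\le C(\mathbb E\bar R+1/N).\tag{26}$$

*Step 4: removing the weights.* We have $|1-\mathcal E^i|=2(1-\mathcal E^i)_++\mathcal E^i-1$ and $\frac1N\sum_i(\mathcal E^i-1)=\xi_s(\mathbb R^d)$. Hence

$$\mathbf d(m^N_s,\mu_s)\le2\|\xi_s\|_*+\frac2N\sum_i(1-\mathcal E^i)_+.$$

For nonnegative numbers $a_j$ we have $(1-\prod a_j)_+\le\sum(1-a_j)_+$, and also $(1-e^a)_+\le|a|$ for real $a$. Therefore

$$(1-\mathcal E^i)_+\le\Big|\int_t^T(\hat b^i-b^i)\cdot dW^i\Big|+CS^i+\sum|\zeta^i-1|.$$

By (8), the stochastic integral has second moment at most $C\,\mathbb ER^i$. By (22), the last sum has compensator at most $CS^i$. Its martingale part has bounded second moment, and these martingales are orthogonal for different players. Using (23), (26) and then (25), we obtain

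$$e^2\le C(\varepsilon_N^2+\mathbb E\bar R)\le C(\varepsilon_N^2+\eta+e\,\varepsilon_N).$$

Thus $e\le C(\varepsilon_N+\sqrt\eta)$. Finally, (24), $R^i\ge0$ and $J^i\le\hat J^i+\eta$ give

$$-Ce\le J^i-u_t(x_i)\le\eta+Ce.$$

Since $u_t(x_i)=V(t,x_i,m_{\mathbf x})$, the proof is complete. ∎
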